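\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{model}{Model}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tS}{\tilde{\Sigma}}
\newcommand{\tL}{\tilde{\Lambda}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nb}{nb}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Sharp Thresholds for Robust Identifiability]{Sharp Thresholds for Robust Identifiability in Bow-free Linear Structural Equation Models}
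\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the edge weights $\Lambda$ of a bow-free linear structural equation model can be recovered stably from a perturbed covariance matrix $\Sigma$. Sankararaman, Louis and Goyal proved stability under a diagonal dominance assumption of order $1/k$, where $k$ is the maximum degree, and asked whether this assumption can be relaxed. We give a sufficient condition that involves neither diagonal dominance nor the degree. If $(1+8\sqrt2\,\|\Lambda\|)\,\kappa(\Sigma)$ is bounded below $9$, where $\kappa(\Sigma)$ is the spectral condition number, then the standard recovery algorithm is stable on every acyclic bow-free graph, with a Lipschitz constant independent of the graph. The constant $9$ is optimal. For any bound on $\kappa(\Sigma)$ above $9$ and any positive bound on $\|\Lambda\|$, we construct models of bounded degree on which every recovery method is exponentially ill-conditioned. Within the original assumptions, we weaken the required dominance from order $1/k$ to order $1/\sqrt k$, and we show that this order is optimal as well. We derive consequences for random parameters and for sample complexity.
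\end{abstract}

\maketitle

\section{Introduction}

Linear structural equation models (LSEMs) are a standard tool for measuring causal effects from observational data when some common causes are hidden \cite{Bollen}. The experimenter specifies a mixed graph $G=(V,E,F)$ on $n$ vertices. The directed edges $E$, which we assume to be acyclic, mark the possible direct effects. The bidirected edges $F$ mark the pairs that may be confounded. The observed vector $X\in\R^n$ satisfies
\[
X=\Lambda^TX+\eta ,
\]
where $\eta$ is a centered Gaussian vector with covariance $\Omega$. The matrix $\Lambda$ is supported on $E$, and the off-diagonal part of $\Omega$ is supported on $F$. The covariance of $X$ is then
\begin{equation}\label{eq:sigma}
\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.
\end{equation}

The graph is \emph{bow-free} if no pair of vertices carries both kinds of edge. On such graphs $\Sigma$ determines $\Lambda$ for almost all parameters \cite{BP}, and the algorithm of Foygel, Draisma and Drton \cite{FDD} computes it one vertex at a time. Since $\Sigma$ is only known approximately, one also wants \emph{robust identifiability}: a small error in $\Sigma$ should cause only a small error in $\Lambda$. This can fail, because each step of the algorithm reuses the output of earlier steps.

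The main theorem of Sankararaman, Louis and Goyal \cite[Theorem 1]{SLG} gives a sufficient condition for graphs of degree at most $k$. They assume that the covariance block of each parent set has condition number at most $\kappa_0$, and that three neighboring blocks are smaller than it by a factor $\alpha$. They call the latter assumption diagonal dominance. If $\alpha\kappa_0^2$ is at most a small multiple of $1/k$ and the weights are suitably normalized, they bound the condition number of recovery by $O(n^2/\sqrt k)$. They single out diagonal dominance as their most restrictive assumption and ask for a relaxation. The restriction is partly structural: as we note in Section~\ref{sec:dominance}, their hypotheses cannot hold if the directed edges contain a triangle. This leads to the following question.

\begin{quote}
\emph{Does a well-conditioned covariance matrix give robust identifiability on every bow-free graph, and how well conditioned must it be?}
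\end{quote}

\xhdr{Our contributions and discussion.}
We show that, when the weights have small enough spectral norm, the threshold for $\kappa(\Sigma)=\|\Sigma\|\|\Sigma^{-1}\|$ is exactly $9$.

Theorem~\ref{thm:main} is the positive half. Suppose that $\kappa(\Sigma)\le\kappa$, $\|\Lambda\|\le\beta$ and $(1+8\sqrt2\beta)\kappa<9$. Then the algorithm of \cite{FDD} amplifies errors, in Frobenius norm, by a factor that depends only on $\kappa$ and $\beta$. There is no diagonal dominance assumption, and the degree and depth of the graph are arbitrary. Theorem~\ref{thm:lower} is the negative half. For every $\kappa>9$ and every $\beta>0$, it gives pairs of models of degree at most $24$ whose weights are far apart and whose covariances are exponentially close. The obstruction therefore applies to every algorithm.

Theorem~\ref{thm:main} bounds the condition number of all of $\Sigma$, whereas \cite{SLG} bounds only those of the parent blocks, so neither statement contains the other. We therefore also sharpen their theorem in its own setting. Theorem~\ref{thm:dom} shows that $\alpha\kappa_0\le 1/(4\sqrt k)$ suffices, and it recovers their bound under their premise. By Theorem~\ref{thm:lower}, $\alpha\kappa_0\le200/\sqrt k$ does not suffice.

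The proof of Theorem~\ref{thm:main} does not follow errors from layer to layer. It treats all the equations solved by the algorithm as one system and shows that this system is strongly monotone. Monotonicity also yields an estimator whose mean squared error per edge is $O(1/N)$ from $N$ samples, uniformly over graphs. Above the threshold, exponentially many samples can be necessary.

\xhdr{Related work.}
Condition numbers for causal identification were introduced by Schulman and Srivastava \cite{SS} for semi-Markovian models and studied further in \cite{GKSS}. For LSEMs, \cite{SLG19} treats bow-free paths and gives ill-conditioned examples. The closest work to ours is \cite{SLG}, which we quote from its arXiv version of July 2020. Our perturbation model and the form of the algorithm come from there, and the proof of Theorem~\ref{thm:dom} refines their induction. Graphs on which every parameter is identifiable are characterized in \cite{DFS}. Mareis, Sturma and Drton \cite{MSD} recently derived the influence function and asymptotic normality of half-trek estimators on a fixed graph. Our concern is with bounds that are uniform in the graph.

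It is known that the Jacobian of \eqref{eq:sigma} is injective at $(\Lambda,\Omega)=(0,I)$ when each pair of vertices carries at most one edge \cite{ADDOW,APOL}. Lemma~\ref{lem:mono} can be read as a quantitative version of this fact on a region whose size does not depend on $n$. Estimation through monotone operators, which we use in Section~\ref{sec:samples}, follows Juditsky and Nemirovski \cite{JN}. Our lower bound is built from the signed octahedron that appears in the classification of McKee and Smyth \cite{MS}. The way we use it was suggested by instantaneous nonlocal measurements in quantum information \cite{Vaidman,OCCG}, although no result from that area is needed.

\section{Preliminaries}

\xhdr{Notation.}
We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector. The trace inner product is $\ip AB=\Tr(A^TB)$, with norm $\|\cdot\|_F$. The smallest singular value is $\sigma_{\min}$, and $A_{I,J}$ is the submatrix with rows $I$ and columns $J$. The space of $n\times n$ matrices supported on $E$ is $\R^E$, and $\Pi_E$ sets all entries outside $E$ to zero. When a vertex $v$ is fixed, $P=\pa(v)$ is its set of parents and $S=\pa(P)$ is the set of parents of those parents. An acyclic bow-free graph is \emph{$k$-bow-free} if all in-degrees and out-degrees in $E$ are at most $k$.

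The relative distance $\Rel(A,\tilde A)$ is the least $\delta$ such that $|\tilde A_{ij}-A_{ij}|\le\delta|A_{ij}|$ for all $i,j$. Perturbed covariance matrices are taken to be symmetric. Symmetrizing an input does not increase its relative or Frobenius distance from $\Sigma$.

\begin{definition}[Relative condition number]
Let $\tL$ denote the weights recovered from $\tS$. For a radius $\gamma>0$, put
\[
\cond_\gamma(\Lambda,\Sigma)=\sup\left\{\frac{\Rel(\Lambda,\tL)}{\Rel(\Sigma,\tS)}\;:\;0<\Rel(\Sigma,\tS)\le\gamma\right\}.
\]
The value is $\infty$ if recovery fails on one of these inputs.
\end{definition}

The radius used in \cite{SLG} is at most $n^{-4}$. We state the radius in each result.

\subsection{Background on the Recovery Algorithm}
We use the algorithm of \cite{FDD} in the form analyzed in \cite{SLG}. For $L\in\R^E$ and a vertex $v$ that has parents, put
\[
A_v(\Sigma,L)=\Sigma_{P,P}-L_{S,P}^T\Sigma_{S,P},\qquad
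b_v(\Sigma,L)=\Sigma_{P,v}-L_{S,P}^T\Sigma_{S,v}.
\]
Terms involving $S$ are zero when $S$ is empty.

\begin{definition}[Recovery algorithm]
On input $\tS$, visit the vertices in topological order and set $\tL_{P,v}=A_v(\tS,\tL)^{-1}b_v(\tS,\tL)$. The right side involves only columns of $\tL$ that have already been computed. The algorithm fails if some $A_v$ is singular.
\end{definition}

Define the \emph{residual map} $\cR_\Sigma:\R^E\to\R^E$ by
\[
\cR_\Sigma(L)=\Pi_E\big((I-L)^T\Sigma(I-L)\big).
\]
In a bow-free model $\Pi_E\Omega=0$, so \eqref{eq:sigma} gives $\cR_\Sigma(\Lambda)=0$. Expanding the product gives
\begin{equation}\label{eq:column}
\cR_\Sigma(L)_{P,v}=b_v(\Sigma,L)-A_v(\Sigma,L)L_{P,v},\qquad
A_v(\Sigma,L)=\big((I-L)^T\Sigma\big)_{P,P}.
\end{equation}
By induction along the topological order, if $\cR_{\tS}(L)=0$ and every $A_v(\tS,L)$ is invertible, then the algorithm returns $L$ on input $\tS$.

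\section{Inverse Problem without Diagonal Dominance}\label{sec:main}

In this section the graph is any acyclic bow-free graph, and the perturbation is adversarial.

\begin{model}\label{mod:main}
The matrix $\Sigma$ is positive definite, and the following hold.
\begin{itemize}
\item[\textbf{(B.1)}] $\kappa(\Sigma)\le\kappa$.
\item[\textbf{(B.2)}] $\|\Lambda\|\le\beta$.
\end{itemize}
The \emph{gap} of the model is
\[
g=\frac{9-\kappa}{8\kappa}-\sqrt2\,\beta .
\]
\end{model}

\xhdr{Intuition on the assumptions.}
The gap is positive exactly when $(1+8\sqrt2\beta)\kappa<9$. Examples are $(\kappa,\beta)=(4,0.1)$ and $(2,0.3)$. Edge weights and noise correlations may thus have constant size however large the degree is. Assumption (B.1) concerns only the observed distribution. Assumption (B.2) says that one step of the causal mechanism is a contraction.

\begin{theorem}\label{thm:main}
Consider an LSEM on an acyclic bow-free graph that satisfies Model~\ref{mod:main} with $g>0$.
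\begin{enumerate}
\item If $\|\tS-\Sigma\|_F\le g^2\|\Sigma\|/20$, then the recovery algorithm succeeds on $\tS$, and
\[
\|\tL-\Lambda\|_F\le\frac6g\cdot\frac{\|\tS-\Sigma\|_F}{\|\Sigma\|}.
\]
\item Let $\gamma=g^2/(20\sqrt n)$. If $|\Lambda_{uv}|\ge1/\lambda$ on every directed edge, then
\[
\cond_\gamma(\Lambda,\Sigma)\le 6\lambda\sqrt n/g .
\]
\item If the in-degrees are at most $k$ and $\delta=\Rel(\Sigma,\tS)\le\gamma$, then, with no lower bound on the weights,
\[
\|\tL-\Lambda\|_F\le(12\sqrt k/g)\,\delta\,\|\Lambda\|_F .
\]
\end{enumerate}
\end{theorem}

The orders $\lambda\sqrt n$ in part (2) and $\sqrt k$ in part (3) are best possible; see Proposition~\ref{prop:star} in the appendix. The theorem rests on the following lemma.

\begin{lemma}[Monotonicity]\label{lem:mono}
Let $\Sigma$ be symmetric with eigenvalues in $[m,M]$, where $m>0$. For $L,L'\in\R^E$, put $D=L'-L$ and $\bar L=(L+L')/2$. Then
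\[
\ip{\cR_\Sigma(L)-\cR_\Sigma(L')}{D}\ge\Big(\frac{9m-M}{8}-\sqrt2\,\|\bar L\|M\Big)\|D\|_F^2 .
\]
\end{lemma}

\xhdr{Proof outline.}
By the lemma, the perturbed residual map points inward on a small sphere around $\Lambda$, so it has a zero in the enclosed ball. We check that the algorithm returns this zero. The lemma itself uses only one property of the graph, namely that $\Tr(D^2)=0$ for $D\in\R^E$. This identity survives an orthogonal change of basis, which lets us diagonalize $\Sigma$ and forget the graph.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiplying the input by a positive scalar does not change the output, so assume $\|\Sigma\|=1$. Since $\kappa\ge1$ and $g>0$, we have
\[
g\le1,\qquad \sqrt2\beta<1,\qquad 1/\kappa-\beta\ge g .
\]
Put $\cE=\tS-\Sigma$, $\epsilon=\|\cE\|_F\le g^2/20$ and $B=I-\Lambda$. The eigenvalues of $\tS$ lie in $[1/\kappa-\epsilon,\,1+\epsilon]$, and $1/\kappa-\epsilon>0$. Define
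\begin{equation}\label{eq:radius}
R=\|\cR_{\tS}(\Lambda)\|_F=\|\Pi_E(B^T\cE B)\|_F,\qquad r=2R/g .
\end{equation}
Then $R\le(1+\beta)^2\epsilon\le3\epsilon$, so $r\le6\epsilon/g\le0.3g$.

\emph{A zero within distance $r$.} If $r=0$, then $\Lambda$ is a zero of $\cR_{\tS}$. Suppose $r>0$, and let $L\in\R^E$ satisfy $\|L-\Lambda\|_F=r$. Apply Lemma~\ref{lem:mono} to $\tS$ and the pair $\Lambda,L$. Their midpoint has norm at most $\beta+r/2$, so the coefficient in the lemma is at least
\begin{equation}\label{eq:modulus}
\frac{9-\kappa}{8\kappa}-\frac54\epsilon-\sqrt2\Big(\beta+\frac r2\Big)(1+\epsilon)\;\ge\; g-3\epsilon-\frac34r\;\ge\;\frac g2 .
\end{equation}
Hence
\[
\ip{\cR_{\tS}(L)}{L-\Lambda}\le Rr-\frac g2r^2=0 .
\]
Suppose $\cR_{\tS}$ had no zero in the closed ball of radius $r$ about $\Lambda$ in $\R^E$. By Brouwer's theorem, the map $L\mapsto\Lambda+r\,\cR_{\tS}(L)/\|\cR_{\tS}(L)\|_F$ would have a fixed point. That point would lie on the sphere and satisfy $\ip{\cR_{\tS}(L)}{L-\Lambda}>0$, a contradiction. So there is a zero $\tL$ with $\|\tL-\Lambda\|_F\le r$.

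\emph{The algorithm returns this zero.} For every unit vector $x$,
\begin{equation}\label{eq:invertible}
x^T(I-\tL)^T\tS x\ge\frac1\kappa-\epsilon-(\beta+r)(1+\epsilon)\ge g-2\epsilon-1.05r>0 .
\end{equation}
Thus all principal submatrices of $(I-\tL)^T\tS$ are invertible. By \eqref{eq:column}, the algorithm returns $\tL$. This proves part (1).

\emph{Relative perturbations.} If $\delta=\Rel(\Sigma,\tS)\le\gamma$, then $\epsilon\le\delta\|\Sigma\|_F\le\delta\sqrt n\le g^2/20$. By part (1), each weight changes by at most $6\delta\sqrt n/g$. This proves part (2).

For part (3) we bound $R$ more carefully. For any matrix $Z$,
\[
B^TZB=Z-\Lambda^TZ-B^TZ\Lambda .
\]
Taking $Z=\Sigma$ and using $\cR_\Sigma(\Lambda)=0$ gives $\|\Pi_E\Sigma\|_F\le3\|\Lambda\|_F$. Therefore $\|\Pi_E\cE\|_F\le3\delta\|\Lambda\|_F$. Each column of $\cE$ has norm at most $\delta$, and each column of $\Lambda$ has at most $k$ nonzero entries. So $\|\Lambda^T\cE\|_F=\|\cE\Lambda\|_F\le\delta\sqrt k\|\Lambda\|_F$. Taking $Z=\cE$ now gives $R\le6\delta\sqrt k\|\Lambda\|_F$, and part (3) follows from \eqref{eq:radius}.
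\end{proof}

\subsection{Proof of Lemma~\ref{lem:mono}}
The constant $9$ comes from the following matrix inequality.

\begin{lemma}\label{lem:nine}
Let $\Theta$ be symmetric with eigenvalues in $[1,9]$, and let $D$ be a real matrix with $\Tr(D^2)=0$. Then $\ip{D+D^T}{\Theta D}\ge0$.
\end{lemma}

\begin{proof}
Conjugate both matrices by an orthogonal matrix so that $\Theta=\operatorname{diag}(t_1,\dots,t_n)$. Subtracting $2\Tr(D^2)=0$ gives
\[
\ip{D+D^T}{\Theta D}=\sum_i2(t_i-1)D_{ii}^2+\sum_{i<j}\Big(t_iD_{ij}^2+t_jD_{ji}^2+(t_i+t_j-4)D_{ij}D_{ji}\Big).
\]
The first sum is nonnegative. Since $\sqrt{t_i},\sqrt{t_j}\in[1,3]$, we have
\[
(\sqrt{t_i}-\sqrt{t_j})^2\le4\le(\sqrt{t_i}+\sqrt{t_j})^2 .
\]
This says that $|t_i+t_j-4|\le2\sqrt{t_it_j}$, so every term of the second sum is nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Put $\bar B=I-\bar L$. Then $I-L=\bar B+D/2$ and $I-L'=\bar B-D/2$, so
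\[
\cR_\Sigma(L)-\cR_\Sigma(L')=\Pi_E(\bar B^T\Sigma D+D^T\Sigma\bar B).
\]
Since $D\in\R^E$, this gives
\begin{equation}\label{eq:secant}
\ip{\cR_\Sigma(L)-\cR_\Sigma(L')}{D}=\ip{D+D^T}{\Sigma D}-\ip{\bar L(D+D^T)}{\Sigma D}.
\end{equation}
The set $E$ has no loops and no two opposite edges, so $\Tr(D^2)=0$. Consequently $\ip{D+D^T}{D}=\|D\|_F^2$ and $\|D+D^T\|_F=\sqrt2\|D\|_F$. We can write
\[
\Sigma=\frac{9m-M}8\,I+\frac{M-m}8\,\Theta
\]
with the eigenvalues of $\Theta$ in $[1,9]$. By Lemma~\ref{lem:nine}, the first term on the right of \eqref{eq:secant} is at least $\frac{9m-M}8\|D\|_F^2$. By Cauchy--Schwarz, the second is at most $\sqrt2\|\bar L\|M\|D\|_F^2$ in absolute value.
\end{proof}

Proposition~\ref{prop:local} in the appendix is a variant that constrains only the local blocks of $\Sigma$. It is also free of the degree, with $3+2\sqrt2$ in place of $9$.

\section{Inverse Problem with Diagonal Dominance}\label{sec:dominance}

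We now return to the assumptions of \cite{SLG} and determine the right dependence on $k$.

\begin{model}[\cite{SLG}]\label{mod:dom}
There are $\alpha,\beta\in(0,1)$, $\kappa_0\ge1$ and $\lambda>0$ such that the following hold at every vertex $v$ that has parents.
\begin{itemize}
\item[\textbf{(A.1)}] $\kappa(\Sigma_{P,P})\le\kappa_0$.
\item[\textbf{(A.2)}] Each of $\|\Sigma_{P,v}\|$, $\|\Sigma_{S,P}\|$ and $\|\Sigma_{S,v}\|$ is at most $\alpha\|\Sigma_{P,P}\|$.
\item[\textbf{(A.3)}] $\|\Lambda_{S,P}\|\le\beta$, and $|\Lambda_{uv}|\ge1/\lambda$ for all $u\in P$.
\end{itemize}
When $\alpha\beta\kappa_0<1$, we put $h=\alpha\kappa_0/(1-\alpha\beta\kappa_0)$ and $\ell=(1+\beta)h$.
\end{model}

\begin{theorem}\label{thm:dom}
Consider an LSEM that satisfies Model~\ref{mod:dom} on an acyclic bow-free graph with in-degrees at most $k$. Suppose that $\alpha\beta\kappa_0<1$ and
\[
\rho:=\sqrt k\,h(1+\ell)<1 .
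\]
Then, for $\gamma=(1-\rho)^2/(100\kappa_0\sqrt k)$,
\[
\cond_\gamma(\Lambda,\Sigma)\le\frac{20\,\alpha\kappa_0^2\sqrt k\,\lambda}{1-\rho}.
\]
In particular, the hypotheses hold with $\rho\le5/9$ whenever $\alpha\kappa_0\le1/(4\sqrt k)$.
\end{theorem}

\xhdr{Comparison with prior work.}
In this notation, the premise of \cite[Theorem 1]{SLG} is that $\alpha\beta\kappa_0<0.99$ and $h(1+\ell/\alpha)<0.99/k$, with $\lambda<n^2$. It implies $\rho<0.99/\sqrt k$ and $\alpha\kappa_0^2\le h\ell/\alpha<1/k$. Theorem~\ref{thm:dom} then gives their bound $O(n^2/\sqrt k)$. Their perturbations have relative size below $n^{-4}/\sqrt k$, which is within our radius as soon as $\kappa_0\le10^{-6}n^4$.

Both premises force $\alpha\kappa_0<1$, and this excludes triangles. Indeed, if $w\to u\to v$ and $w\to v$, then $w\in S\cap P$. Hence $\|\Sigma_{S,P}\|\ge\Sigma_{ww}\ge\|\Sigma_{P,P}\|/\kappa_0$, and (A.2) gives $\alpha\kappa_0\ge1$. Theorem~\ref{thm:main} has no such limitation.

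\begin{proof}[Proof of Theorem~\ref{thm:dom}]
From $\rho<1$ we get $\sqrt k\,h<1$. Since $\ell\le2h$, we also get $\ell(1+\ell)<2$. So $\ell<1$ and $\beta h\le\ell/2<1/2$. In particular,
\[
(1-\alpha\beta\kappa_0)^{-1}=1+\beta h\le3/2 .
\]
Let $\delta=\Rel(\Sigma,\tS)\le\gamma$, $\cE=\tS-\Sigma$ and $D=\tL-\Lambda$. Put
\[
\Delta=1-\rho,\qquad t=\kappa_0\sqrt k\,\delta\le\Delta^2/100,\qquad z=13ht/\Delta\le0.13\Delta .
\]
We show, in topological order, that every column of $D$ is defined and has norm at most $z$. This is trivial at a vertex without parents. Fix any other vertex $v$, and assume the claim for its parents. Then $\|D_{S,P}\|\le\|D_{S,P}\|_F\le\sqrt k\,z$.

For this step, multiply $\Sigma$ and $\tS$ by a common scalar so that $\|\Sigma_{P,P}\|=\kappa_0/(1-\alpha\beta\kappa_0)\le1.5\kappa_0$. The three blocks in (A.2) now have norm at most $h$. Write $A,b$ for $A_v,b_v$ at $(\Sigma,\Lambda)$, and $\tilde A,\tilde b$ for their values at $(\tS,\tL)$. Then
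\[
\sigma_{\min}(A)\ge\|\Sigma_{P,P}\|(1/\kappa_0-\alpha\beta)=1,\qquad \|\Lambda_{P,v}\|\le\|b\|\le\ell .
\]
For a block with at most $k$ columns, $\|\cE_{I,J}\|\le\delta\|\Sigma_{I,J}\|_F\le\delta\sqrt k\|\Sigma_{I,J}\|$. So $\|\cE_{P,P}\|\le1.5t$, and each of $\cE_{P,v}$, $\cE_{S,P}$, $\cE_{S,v}$ has norm at most $ht$. It follows that
\[
\|\tilde A-A\|=\|\cE_{P,P}-\Lambda_{S,P}^T\cE_{S,P}-D_{S,P}^T\tS_{S,P}\|\le1.5t+0.5t+2h\sqrt k\,z\le0.28\Delta .
\]
Thus $\sigma_{\min}(\tilde A)\ge1-0.28\Delta$, and the step at $v$ succeeds.

Define the vectors
\[
q=\Sigma_{S,v}-\Sigma_{S,P}\Lambda_{P,v},\quad
p_1=\cE_{P,v}-\cE_{P,P}\Lambda_{P,v},\quad
p_2=\cE_{S,v}-\cE_{S,P}\Lambda_{P,v}.
\]
They satisfy $\|q\|\le h(1+\ell)$, $\|p_1\|\le4ht$ and $\|p_2\|\le th(1+\ell)\le2ht$. Using $b=A\Lambda_{P,v}$, we obtain the exact identity
\[
\tilde A D_{P,v}=\tilde b-\tilde A\Lambda_{P,v}=p_1-\Lambda_{S,P}^Tp_2-D_{S,P}^T(q+p_2).
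\]
Its right side has norm at most
\[
6ht+(1+t)\rho z\le\Big(\frac6{13}\Delta+1-\Delta+0.01\Delta\Big)z\le(1-0.28\Delta)z .
\]
Hence $\|D_{P,v}\|\le z$, which completes the induction. Since $h\le1.5\alpha\kappa_0$, assumption (A.3) gives $\Rel(\Lambda,\tL)\le\lambda z\le20\alpha\kappa_0^2\sqrt k\,\lambda\delta/\Delta$.

Finally, if $\alpha\kappa_0\le1/(4\sqrt k)$, then $h\le1/(3\sqrt k)$ and $\ell\le2/3$, so $\rho\le5/9$.
\end{proof}

\section{Ill-Conditioned Instances}\label{sec:lower}

One construction shows that both the constant $9$ in Theorem~\ref{thm:main} and the order $1/\sqrt k$ in Theorem~\ref{thm:dom} are optimal.

\begin{theorem}\label{thm:lower}
Let $9<\kappa\le10$ and $0<\beta<1$. There are $c>0$ and $\tau>1$, depending only on $\kappa$ and $\beta$, with the following property. Let $s\ge1$ and $T\ge3$ be integers, and put $k=24s$ and $n=72sT$. Then some $k$-bow-free graph on $n$ vertices carries two LSEMs, with weights $\Lambda,\Lambda'$ and covariances $\Sigma,\Sigma'$, such that:
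\begin{enumerate}
\item both satisfy \textup{(B.1)} and \textup{(B.2)}, and all their edge weights have absolute value at least $ck^{-3/2}$;
\item both satisfy the inequalities \textup{(A.1)--(A.3)} with $\kappa_0=10$, $\alpha=20/\sqrt k$ and $\lambda=k^{3/2}/c$;
\item $\Rel(\Sigma,\Sigma')=\tau^{2-T}$, while $\Rel(\Lambda,\Lambda')=1$.
\end{enumerate}
Consequently, every recovery method that is correct on these two exact covariances has $\cond_\gamma(\Lambda,\Sigma)\ge\tau^{T-2}$ for all $\gamma\ge\tau^{2-T}$.
\end{theorem}

For fixed $s$, this lower bound is exponential in $n$, and it applies to $\gamma=n^{-4}$ once $n$ is large. The choice $s=1$ settles the optimality of $9$. Any $s\ge17$ gives $\alpha<1$ and $\alpha\kappa_0=200/\sqrt k$.

The layers of the graph are joined according to the following lemma.

\begin{lemma}\label{lem:gadget}
There are $U_1,U_2,U_3\in\R^{72\times9}$, with $U_i^TU_i=I$ and $U_i^TU_j=0$ for $i\ne j$, that have the following property. Put $Y_1=U_1U_2^T$ and $Y_2=U_2U_3^T$. Then the matrices
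\[
W=\tfrac12Y_1+\tfrac{\sqrt3}2Y_2\qquad\text{and}\qquad W^\perp=\tfrac{\sqrt3}2Y_1-\tfrac12Y_2
\]
have disjoint supports, and every row and column of $W$ has at most $24$ nonzero entries.
\end{lemma}

\xhdr{Proof outline.}
Equality holds in Lemma~\ref{lem:nine} for the $3\times3$ matrices $D=\frac12e_1e_2^T+\frac{\sqrt3}2e_2e_3^T$ and $\Theta=I+8\xi\xi^T$, where $\xi=\frac12e_1-\frac{\sqrt3}2e_3$. This makes a single inner product vanish, whereas an undetectable change of the weights must preserve one equation for each edge. Lemma~\ref{lem:gadget} embeds copies of this equality case so that all the equations between two consecutive layers collapse to one scalar equation. The resulting recurrence has a growing solution as soon as the top eigenvalue exceeds $9$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The graph.} Replace each $U_i$ by $U_i\otimes s^{-1/2}\mathbf 1_s$, and redefine $Y_1,Y_2,W,W^\perp$ accordingly. The orthogonality relations and the disjointness of supports are preserved. The rows of each $U_i$ now have norm at most $s^{-1/2}$. Each row and column of $W$ has at most $k$ nonzero entries, and these have absolute value at least $w_0/s$ for an absolute constant $w_0>0$.

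Take layers $V_1,\dots,V_T$ of $72s$ vertices each. Join vertex $i$ of $V_t$ to vertex $j$ of $V_{t+1}$ by a directed edge when $W_{ij}\ne0$. Join all remaining pairs of distinct vertices by bidirected edges. This graph is $k$-bow-free.

Let $\Pi$ set all entries outside the support of $W$ to zero. Since $Y_1=\frac12W+\frac{\sqrt3}2W^\perp$ and $Y_2=\frac{\sqrt3}2W-\frac12W^\perp$, we have
\begin{equation}\label{eq:proj}
\Pi Y_1=\tfrac12W,\qquad \Pi Y_2=\tfrac{\sqrt3}2W .
\end{equation}

\emph{The base covariance.} Fix $\omega$ with $8<\omega<\kappa-1$, and put
\[
\Gamma_0=I+\frac\omega4\big(U_1U_1^T+3U_3U_3^T\big),\qquad \Gamma_2=-\frac{\sqrt3\,\omega}4\,U_1U_3^T .
\]
Let $\Sigma^0$ be the block matrix with diagonal blocks $\Gamma_0$, with $(t,t+2)$ blocks $\Gamma_2$, with $(t+2,t)$ blocks $\Gamma_2^T$, and with zeros elsewhere.

To bound its spectrum, let $\Xi_t\in\R^{n\times9}$, for $-1\le t\le T$, have the block $\frac12U_1$ in layer $t$ and the block $-\frac{\sqrt3}2U_3$ in layer $t+2$. Blocks that fall outside layers $1,\dots,T$ are omitted, and all other blocks are zero. Then $\Sigma^0=I+\omega\sum_t\Xi_t\Xi_t^T$. The $\Xi_t$ have norm at most $1$ and mutually orthogonal ranges. So the eigenvalues of $\Sigma^0$ lie in $[1,1+\omega]$.

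The orthogonality relations give
\[
\Gamma_0W=W+\frac\omega8Y_1,\qquad W^T\Gamma_2=-\frac{\sqrt3\,\omega}8Y_2,\qquad Y_2W=0 .
\]
By \eqref{eq:proj}, it follows that
\begin{equation}\label{eq:ab}
\Pi(\Gamma_0W)=aW,\qquad\Pi(W^T\Gamma_2)=-bW,\qquad\text{where }a=1+\frac\omega{16},\quad b=\frac{3\omega}{16}.
\end{equation}
Put $\tau=b/a$. Since $\omega>8$, we have $\tau>1$.

\emph{A family of models.} Choose $0<\epsilon_0\le\min\{\beta/2,1/16\}$ so small that
\[
\frac{1+\omega+8\epsilon_0}{1-8\epsilon_0}\le\kappa ,
\]
and put $\epsilon=\epsilon_0/\sqrt s$. Given $x=(x_1,\dots,x_{T-1})\in[\epsilon,2\epsilon]^{T-1}$, set $x_0=\theta_0=0$ and
\[
\theta_t=\frac2{\sqrt3}(ax_t-bx_{t-1})\qquad(1\le t\le T-1).
\]
Let $\Lambda(x)$ have $(t,t+1)$ block $x_tW$, and zeros elsewhere. Obtain $\Sigma(x)$ from $\Sigma^0$ by placing $\theta_tY_2$ in block $(t,t+1)$ and its transpose in block $(t+1,t)$.

Since $a<b<\sqrt3$, we have $|\theta_t|\le4\epsilon$, and so $\|\Sigma(x)-\Sigma^0\|\le8\epsilon$. Hence $\Sigma(x)\succeq I/2$ and $\kappa(\Sigma(x))\le\kappa$. The matrix
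\[
\Omega(x)=(I-\Lambda(x))^T\,\Sigma(x)\,(I-\Lambda(x))
\]
is therefore positive definite. Its $(t,t+1)$ block is
\[
\theta_tY_2-x_{t-1}W^T\Gamma_2-x_t\Gamma_0W+x_{t-1}x_t\theta_{t-1}W^TY_2W .
\]
The last term is zero. By \eqref{eq:proj} and \eqref{eq:ab}, applying $\Pi$ to this block gives
\[
\big(\tfrac{\sqrt3}2\theta_t+bx_{t-1}-ax_t\big)W=0 .
\]
So $\Omega(x)$ vanishes on every directed edge. Thus $(\Lambda(x),\Omega(x))$ is an LSEM on our graph, with covariance $\Sigma(x)$.

\emph{The assumptions.} We have $\|\Lambda(x)\|\le2\epsilon\le\beta$, and every edge weight has absolute value at least $\epsilon_0w_0s^{-3/2}$. This proves part (1) and (A.3), with $c=\epsilon_0w_0$. Eigenvalue interlacing gives (A.1). For $v\in V_{t+1}$ we have $P\subseteq V_t$ and $S\subseteq V_{t-1}$, with $V_0=\emptyset$. If $P$ is nonempty, then
\[
\|\Sigma(x)_{P,P}\|\ge1,\qquad\|\Sigma(x)_{P,v}\|,\ \|\Sigma(x)_{S,P}\|\le4\epsilon,\qquad\|\Sigma(x)_{S,v}\|\le\frac{\sqrt3\,\omega}{4\sqrt s}.
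\]
The last bound uses the row norms of $U_3$. The two upper bounds are at most $4/\sqrt s\le20/\sqrt k$, which proves (A.2).

\emph{The two models.} Take $x_t=\epsilon$ and $x'_t=\epsilon(1+\tau^{t-T+1})$ for $1\le t\le T-1$. Since $a\tau=b$, we have $\theta'_t=\theta_t$ for all $t\ge2$, while $\theta'_1=(1+\tau^{2-T})\theta_1$ and $\theta_1\neq0$. So $\Rel(\Sigma(x),\Sigma(x'))=\tau^{2-T}$. The ratio $x'_t/x_t$ is largest at $t=T-1$, where it equals $2$. So $\Rel(\Lambda(x),\Lambda(x'))=1$.
\end{proof}

These models are identifiable, and the recovery algorithm is correct on them, because $\sigma_{\min}(A_v)\ge1-8\epsilon^2\ge31/32$ at every vertex. Each linear system that the algorithm solves is thus well conditioned. The instability comes entirely from the accumulation of errors.

\subsection{Proof of Lemma~\ref{lem:gadget}}
Let
\[
K=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad
H=\begin{pmatrix}0&K&K^T\\K^T&0&K\\K&K^T&0\end{pmatrix}.
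\]
The matrix $H$ is a signed adjacency matrix of the octahedron \cite{MS}. It is symmetric, has zero diagonal, and has four entries $\pm1$ in each row. Since $K^2=0$ and $KK^T+K^TK=4I$, we have $H^2=4I$. As $\Tr H=0$, the eigenvalues $2$ and $-2$ each have multiplicity three. Let the columns of $Q_+,Q_-\in\R^{6\times3}$ be orthonormal bases of the respective eigenspaces.

Let $C\in\R^{6\times12}$ have one column $e_i+H_{ij}e_j$ for each pair $i<j$ with $H_{ij}\ne0$. Then $CC^T=4I+H$. The vector $H(e_i+H_{ij}e_j)$ has $i$th entry $1$ and $j$th entry $H_{ij}$. So $HC$ agrees with $C$ on the support of $C$. In other words, $C$ and $(I-H)C$ have disjoint supports.

Put $Z_+=C^TQ_+/\sqrt6$ and $Z_-=C^TQ_-/\sqrt2$. From $CC^T=4I+H$, the six columns of $Z_+$ and $Z_-$ are orthonormal. From $Q_+Q_+^T+Q_-Q_-^T=I$ we get
\begin{equation}\label{eq:svd}
\begin{aligned}
C&=\sqrt2\,\big(Q_-Z_-^T+\sqrt3\,Q_+Z_+^T\big),\\
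(I-H)C&=\sqrt6\,\big(\sqrt3\,Q_-Z_-^T-Q_+Z_+^T\big).
\end{aligned}
\end{equation}
Let $J$ be the $9\times9$ permutation matrix that swaps the factors of $\R^3\otimes\R^3$, and define
\[
U_1=Q_-\otimes Z_-,\qquad U_2=(Q_+\otimes Z_-)J,\qquad U_3=Q_+\otimes Z_+ .
\]
These matrices satisfy the required orthogonality relations. Index their rows by pairs in $[6]\times[12]$. Multiplying out gives
\begin{align*}
(Y_1)_{(i,p),(j,q)}&=(Q_-Z_-^T)_{iq}\,(Q_+Z_-^T)_{jp},\\
(Y_2)_{(i,p),(j,q)}&=(Q_+Z_+^T)_{iq}\,(Q_+Z_-^T)_{jp}.
\end{align*}
The second factor is the same in both lines. By \eqref{eq:svd},
\[
W_{(i,p),(j,q)}=\frac{C_{iq}\,(Q_+Z_-^T)_{jp}}{2\sqrt2},\qquad
W^\perp_{(i,p),(j,q)}=\frac{((I-H)C)_{iq}\,(Q_+Z_-^T)_{jp}}{2\sqrt6}.
\]
So the supports are disjoint. The matrix $C$ has four nonzero entries in each row and two in each column. Hence $W$ has at most $4\cdot6$ in each row and at most $2\cdot12$ in each column. \qed

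\section{Random Model Parameters and Finite Samples}

\subsection{Random Edge Weights}
The generative model of \cite{SLG} draws weights of size $O(k^{-2})$, together with a random $\Omega$ whose correlations tend to zero as $n$ grows. Theorem~\ref{thm:main} allows much larger weights and an adversarial $\Omega$, provided that $\kappa(\Omega)$ stays below $9$.

\begin{corollary}\label{cor:random}
There is an absolute constant $c_0>0$ with the following property. Let $0<\zeta\le8$, and let $G$ be $k$-bow-free. Let the edge weights be independent symmetric random variables with
\[
\frac1\lambda\le|\Lambda_{uv}|\le w,\qquad w=\frac{c_0\,\zeta}{\min\{k,\sqrt{k+\log n}\}} .
\]
With probability at least $1-n^{-10}$, Model~\ref{mod:main} holds with $g\ge\zeta/120$ simultaneously for all noise covariances $\Omega$ on $G$ with $\kappa(\Omega)\le9-\zeta$. On this event the condition number, at the radius of Theorem~\ref{thm:main}, is at most $720\lambda\sqrt n/\zeta$.
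\end{corollary}

\begin{proof}
Bounding row and column sums gives $\|\Lambda\|\le kw$. We also use \cite[Corollary 3.12]{BvH}. It states that if $Z$ is a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent, symmetric and bounded by $w$, then
\[
\Pr[\|Z\|\ge3\sigma+t]\le d\,e^{-t^2/(C_0w^2)}\qquad(t\ge0).
\]
Here $\sigma^2=\max_i\sum_j\mathbb EZ_{ij}^2$, and $C_0$ is an absolute constant. Apply this to $Z=\left(\begin{smallmatrix}0&\Lambda\\\Lambda^T&0\end{smallmatrix}\right)$, for which $\sigma\le w\sqrt k$. It gives $\|\Lambda\|=O(w\sqrt{k+\log n})$ with probability at least $1-n^{-10}$.

For small enough $c_0$ we thus have $\|\Lambda\|\le\beta:=\zeta/400$ with this probability. By \eqref{eq:sigma},
\[
\kappa(\Sigma)\le(9-\zeta)\Big(\frac{1+\beta}{1-\beta}\Big)^2\le(9-\zeta)(1+5\beta)\le9-0.88\zeta .
\]
Therefore $g\ge0.88\zeta/72-\sqrt2\,\zeta/400\ge\zeta/120$.
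\end{proof}

\subsection{Sample Complexity}\label{sec:samples}
The threshold also separates polynomial from exponential sample complexity.

\begin{corollary}\label{cor:samples}
Suppose that we observe $N\ge1$ independent samples of $X$.
\begin{enumerate}
\item Suppose the eigenvalues of $\Sigma$ lie in $[M/\kappa,M]$ and $\|\Lambda\|\le\beta$, where $M,\kappa,\beta$ are known and $g>0$. On every acyclic bow-free graph there is an estimator with
\[
\mathbb E\|\hat\Lambda-\Lambda\|_F^2\le\frac{7|E|}{g^2N}.
\]
\item Take the two models of Theorem~\ref{thm:lower} with $s=1$, and let $\epsilon_0$ be the constant in its proof. If an estimator has Frobenius error at most $\epsilon_0$ with probability at least $2/3$ under both models, then $N\ge\tau^{2T-4}/36$, where $T=n/72$.
\end{enumerate}
\end{corollary}

\begin{proof}
For part (1) we use stochastic approximation for a strongly monotone operator, as in \cite{JN}. Let $\mathcal K=\{L\in\R^E:\|L\|\le\beta\}$, a closed convex set containing $\Lambda$. Start from $L_0=0$. Given the sample $X^{(t)}$, put $y=(I-L_{t-1})^TX^{(t)}$, and let $L_t$ be the Frobenius projection onto $\mathcal K$ of
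\[
L_{t-1}+\frac1{gMt}\,\Pi_E(yy^T).
\]
Condition on the earlier samples. The mean of $\Pi_E(yy^T)$ is $\cR_\Sigma(L_{t-1})$, and Lemma~\ref{lem:mono} gives
\[
\ip{\cR_\Sigma(L_{t-1})}{L_{t-1}-\Lambda}\le-gM\|L_{t-1}-\Lambda\|_F^2 .
\]
Each $y_u$ is a centered Gaussian with variance at most $(1+\beta^2)M\le1.5M$, so $\mathbb E\,y_u^2y_v^2\le7M^2$. Projection onto $\mathcal K$ does not increase the distance to $\Lambda$. Hence $a_t=\mathbb E\|L_t-\Lambda\|_F^2$ satisfies
\[
a_t\le\Big(1-\frac2t\Big)a_{t-1}+\frac{7|E|}{g^2t^2}.
\]
This gives $a_1\le7|E|/g^2$, and then $a_t\le7|E|/(g^2t)$ by induction. Take $\hat\Lambda=L_N$.

For part (2), put $\cE=\Sigma'-\Sigma$. We have $\|W\|_F=\|Y_2\|_F=3$ and $|\theta_1|\le1/4$. So $\|\Lambda'-\Lambda\|_F\ge3\epsilon_0$ and $\|\cE\|_F\le2\tau^{2-T}$. The estimator distinguishes the two models, so the laws of the $N$ samples are at total variation distance at least $1/3$. For one sample, the two Kullback--Leibler divergences sum to
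\[
\tfrac12\Tr\big(\Sigma^{-1}\cE\,(\Sigma')^{-1}\cE\big)\le2\|\cE\|_F^2\le8\tau^{4-2T},
\]
where we used $\Sigma,\Sigma'\succeq I/2$. Pinsker's inequality now gives $1/9\le4N\tau^{4-2T}$.
\end{proof}

\section{Conclusion}

For every $\kappa<9$ there is a $\beta>0$ such that all acyclic bow-free LSEMs with $\kappa(\Sigma)\le\kappa$ and $\|\Lambda\|\le\beta$ are robustly identifiable, uniformly in the graph. For $\kappa>9$ there is no such $\beta$. Under diagonal dominance, the critical order of the dominance parameter is $1/\sqrt k$. Several questions remain. We have not settled the boundary case $\kappa=9$, and we do not claim that the coefficient $8\sqrt2$ in the trade-off between $\kappa$ and $\beta$ is optimal. Our lower bound uses degree up to $24$, and the threshold may be larger for graphs of smaller degree.

\appendix

\section{Supplementary Results for Section~\ref{sec:main}}

\begin{proposition}\label{prop:star}
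For infinitely many $n$ there is a model with $g\ge1/4$ on which parts (2) and (3) of Theorem~\ref{thm:main} are tight up to absolute constants.
\end{proposition}

\begin{proof}
Let $k=n-1\ge512$ be a power of two. Let $v$ have all other vertices as its parents $P$, and join every two parents by a bidirected edge. Let $H$ be the $k\times k$ Sylvester--Hadamard matrix divided by $\sqrt k$. It is symmetric and orthogonal, and its first row is positive. Take
\[
\Omega=(I+H/10)\oplus(1),\qquad\Lambda_{P,v}=\frac{\mathbf 1}{10\sqrt k},\qquad\lambda=10\sqrt k .
\]
Then $\|\Lambda\|=\|\Lambda\|_F=1/10$ and $\kappa(\Sigma)\le(11/9)^3<2$, so $g\ge1/4$.

Add $\delta\,\mathbf 1\mathbf 1^T/(10\sqrt k)$ to $\Sigma_{P,P}=I+H/10$. This perturbation has relative size $\delta$. The derivative of $\tL_{P,v}=\tS_{P,P}^{-1}\Sigma_{P,v}$ at $\delta=0$ is
\[
-\frac1{100}(I+H/10)^{-1}\mathbf 1=-\frac1{99}(I-H/10)\mathbf 1 .
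\]
Its first entry is $(\sqrt k-10)/990\ge\sqrt k/2000$. Letting $\delta\to0$ proves both claims.
\end{proof}

Let $\nb(u)$ be the set of vertices within distance two of $u$ in the undirected graph underlying $E$.

\begin{proposition}\label{prop:local}
Consider an LSEM on an acyclic bow-free graph with $\|\Lambda\|\le\beta$ and with $|\Lambda_{uv}|\ge1/\lambda$ on every directed edge. Suppose that, for some $M>0$, every block $\Sigma_{\nb(u),\nb(u)}$ has its eigenvalues in $[M/\kappa,M]$. If
\[
g'=\frac{(\sqrt2+1)-(\sqrt2-1)\kappa}{2\kappa}-\sqrt2\,\beta>0,
\]
then $\cond_\gamma(\Lambda,\Sigma)\le6\lambda n/g'$ for $\gamma=(g')^2/(20n)$.
\end{proposition}

\begin{proof}
We first prove a local form of Lemma~\ref{lem:mono}. Let $\Sigma$ be any symmetric matrix whose blocks on the sets $\nb(u)$ have eigenvalues in $[m,M]$, with $m>0$. In \eqref{eq:secant}, let $d_u$ and $f_u$ be the $u$th columns of $D$ and $D+D^T$. The vectors $d_u$, $f_u$ and $\bar Lf_u$ are supported on $\nb(u)$, and $f_u^Td_u=\|d_u\|^2$. Hence
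\[
(f_u-\bar Lf_u)^T\Sigma d_u\ge\frac{M+m}2\|d_u\|^2-\Big(\frac{M-m}2+\|\bar L\|M\Big)\|f_u\|\|d_u\| .
\]
Sum over $u$, using $\sum_u\|f_u\|\|d_u\|\le\sqrt2\|D\|_F^2$. This gives Lemma~\ref{lem:mono} with $(9m-M)/8$ replaced by $((\sqrt2+1)m-(\sqrt2-1)M)/2$.

Now scale so that $M=1$, and repeat the proof of Theorem~\ref{thm:main} with $g'$ in place of $g$. We again have $g'\le1$, $\sqrt2\beta<1$ and $1/\kappa-\beta\ge g'$. In \eqref{eq:modulus}, the term $\frac54\epsilon$ becomes $\sqrt2\,\epsilon$, and the lower bound $g'-3\epsilon-\frac34r$ still holds. Inequality \eqref{eq:invertible} is needed only for $x$ supported on some $\pa(v)$, and then both $x$ and $\tL x$ are supported on $\nb(v)$. Finally, $\Sigma$ is positive semidefinite with diagonal entries at most $1$, so $\|\Sigma\|_F\le n$. Thus $\epsilon\le n\Rel(\Sigma,\tS)$, and the bound follows.
\end{proof}

\end{document}
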